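# SWITCHING BETWEEN (0, 1)-MATRICES WITH GIVEN MARGINALS IN LOGARITHMICALLY MANY ROUNDS

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Consider the (0, 1)-matrices with given marginals which have either no structural 0's or a structurally zero diagonal. Rao, Jana and Bandyopadhyay showed that any two are joined by at most $t$ successive switches, where $t$ is the smaller of the numbers of 1's and of non-structural 0's. We show that $O(\log t)$ rounds of disjoint switches suffice, with no increase in the bound on the number of switches. If $2t$ switches are allowed, $O(\log(\Delta+1))$ rounds suffice, where $\Delta$ is the largest marginal. Both orders are best possible in the worst case. Four rounds suffice when there are at least $170\Delta^2$ 1's.

*AMS subject classification.* 05B20, 05C20, 05C38, 60J10.

*Keywords and phrases.* (0, 1)-matrices, alternating cycles, simultaneous switching, structural zeros, Eulerian digraphs.

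## 1. INTRODUCTION

There are several reasons for changing a (0, 1)-matrix in many places at once while keeping its marginals. We describe two.

The first comes from simulation. Incidence tables in ecology and adjacency matrices of social networks are randomised by repeated switches along alternating rectangles. For large data sets many switches are attempted together, as in Carstens, Berger and Strona (2018) and Allendorf *et al.* (2023). Switches with no common cell do not interfere with each other, and we call a set of them a *round*. One then wants to know how many rounds are needed before every matrix with the given marginals is within reach.

The second is combinatorial. Brualdi and Shen (2002) conjectured, in effect, that a matrix with half the entries of each row and column equal to 1 can be turned into its complement in one round. It is natural to ask how many rounds an arbitrary pair requires.

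Following Rao, Jana and Bandyopadhyay (1996), we speak of Problem I when there are no structural 0's, and of Problem II when the matrices are square with structurally zero diagonal. Ryser (1957) showed that alternating rectangles connect all the matrices in Problem I. The main theorem of Rao *et al.* says that rectangles and compact alternating hexagons do so in Problem II. In both problems they need at most $t$ switches, where $t$ is the smaller of the numbers of 1's and of non-structural 0's. The least number of switches has been studied by Walkup (1965), Shen and Yuster (2002) and Erdős, Király and Miklós (2013), among others. All these authors make the switches one after another, and we know of no earlier general bound on the number of rounds of order smaller than $t$.

In this paper we prove that, in both problems, any two distinct matrices are joined by fewer than $t$ switches arranged in $O(\log t)$ rounds. The proof covers any pattern with at most $k$ structural 0's in each row and column, at the cost of a factor $k^3$ and of using cycles with up to $2k+4$ cells. For Problems I and II we also show that, if more switches are permitted, a bounded number of rounds suffices for sparse marginals and for constant row and column sums. A staircase example shows that the logarithm cannot be removed in general.

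## 2. SWITCHING IN ROUNDS

Let $\mathfrak C$ be the class of $m\times n$ (0, 1)-matrices with given row sums, given column sums and a given set of structural 0's. A cell which is not a structural 0 is *free*. A *line* is a row or a column. Throughout, $k\ge1$ is an integer such that no line has more than $k$ structural 0's. For Problems I and II we take $k=1$. We write $M$ for the number of 1's in a member of $\mathfrak C$.

For $\mathbf A\in\mathfrak C$, let $T(\mathbf A)$ be the bipartite digraph whose vertices are the lines and which has one arc for each free cell $ij$. This arc goes from row $i$ to column $j$ if $a_{ij}=1$, and the other way if $a_{ij}=0$. We identify an arc with its cell. The alternating cycles of $\mathbf A$ are the directed cycles of $T(\mathbf A)$. Reversing such a cycle, that is, exchanging its 0's and 1's, preserves the marginals.

*Definition.* An alternating cycle is *compact* if every other cell of the submatrix formed by its rows and columns is a structural 0. A *switch* is the reversal of a compact alternating cycle. A *round* is the simultaneous reversal of compact alternating cycles, no two of which have a common cell.

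A compact cycle with $2s$ cells has at least $s-2$ structural 0's in each of its rows, so $2s\le 2k+4$. In Problem I the compact cycles are the alternating rectangles. In Problem II they are the alternating rectangles and the compact alternating hexagons of Rao *et al.*, the latter corresponding to reversals of directed triangles in the network.

The cycles of a round may share lines, and they can be switched in any order. For example, the following matrices differ by one round of two switches:

$$\begin{bmatrix}1&0&1&0\\0&1&0&1\end{bmatrix},\qquad \begin{bmatrix}0&1&0&1\\1&0&1&0\end{bmatrix}.$$

The inverse of a round is again a round.

Let $d$ be the number of cells in which $\mathbf A,\mathbf B\in\mathfrak C$ differ. Half of them are 1's of $\mathbf A$ and half are free 0's, so $d\le 2t$.

**Theorem 1.** *Let $\mathbf A$ and $\mathbf B$ be distinct members of $\mathfrak C$. Then $\mathbf B$ can be obtained from $\mathbf A$ by at most $d/2-1\le t-1$ switches, arranged in at most*
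$$Ck^3\log (d/2)\le Ck^3\log t$$
*rounds, where $C$ is an absolute constant.*

The proof occupies the next three subsections.

2.1 *Basic step.* Let $G$ consist of the $d$ arcs of $T(\mathbf A)$ whose cells differ in $\mathbf A$ and $\mathbf B$. Since the marginals agree, every vertex $v$ has equal in-degree and out-degree in $G$; we denote this number by $g(v)$. Note that $G$ has no cycle of length 2. Until the end of Section 2.3, $u\to v$ means that $G$ has an arc from $u$ to $v$.

*Definition.* Let $P$ be a directed path in $G$ from $u$ to $v$, of odd length at least 3. Suppose that the cell joining $u$ and $v$ is free and that $u\not\to v$. Suppose also that all the remaining cells joining non-consecutive vertices of $P$ are structural 0's. Then the cells of $P$, together with the *closing cell* joining $u$ and $v$, form an *ear*.

Consider an ear with $2s$ cells. If $v\to u$, it is a compact alternating cycle of $\mathbf A$, and switching along it reduces $d$ by $2s$. Otherwise the closing cell has the same direction in $T(\mathbf A)$ and $T(\mathbf B)$, while $P$ has opposite directions. The ear is then a compact alternating cycle in exactly one of the two matrices, and switching it there reduces $d$ by $2s-2$.

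Our *basic step* is to choose a maximal family of ears, no two with a common cell, and to switch all of them. Those which are alternating in $\mathbf A$ are switched in $\mathbf A$, and the others in $\mathbf B$. This takes at most one round in each matrix. The idea of switching in whichever matrix permits it is taken from Rao *et al.* What has to be shown here is that every maximal family is large.

**Lemma 1.** *Let $W$ be a set of vertices which does not contain the vertex set of any ear. Then $G[W]$ has no directed cycle. If $G[W]$ has a directed path of odd length from $u$ to $v$, then either $u\to v$ or the cell joining $u$ and $v$ is a structural 0.*

*Proof.* Suppose the second statement fails, and take a shortest path $P$ for which it fails. Its length is at least 3. Consider two non-consecutive vertices of $P$, one a row and one a column, other than the pair of ends. By minimality, their cell is a structural 0 or an arc of $G$ pointing forward along $P$. Such an arc would give a shorter path with the same ends, which is impossible. Hence $P$ gives an ear, a contradiction.

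Deleting one arc from a directed cycle leaves a path violating the second statement. This proves the first. ∎

2.2 *A random walk.* A path may fail to give an ear because $G$ already has an arc from its first vertex to its last. We show that this cannot happen for nearly all walks.

Let $(X_a)_{a\in\mathbb Z}$ be the stationary random walk on $G$. Thus $\Pr(X_a=v)=g(v)/d$, and $X_{a+1}$ is a uniformly chosen out-neighbour of $X_a$. Each pair $(X_a,X_{a+1})$ is a uniformly chosen arc, and the time-reversed walk moves to a uniformly chosen in-neighbour. For odd $s\ge3$ put
$$q_s=\Pr(X_0\not\to X_s).$$

**Lemma 2.** *For every odd $s\ge3$ we have $q_s+q_{s+2}\ge 1/12$.*

*Proof.* Let $U(v)$ be the uniform distribution on the out-neighbours of $v$, and let $\|\cdot\|$ denote total variation distance, with values in $[0,1]$. We first show that
$$E\,\|U(X_0)-U(X_{s-1})\|\le 2q_s. \tag{1}$$

Write $u=X_0$ and $y=X_{s-1}$. Let $\lambda^+$ and $\lambda^-$ be the numbers of their common out-neighbours and common in-neighbours. Taking one step forward from $y$, or one step backward from $u$, we get
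$$E\frac{\lambda^+}{g(y)}=\Pr(X_0\to X_s)=1-q_s,\qquad E\frac{\lambda^-}{g(u)}=\Pr(X_{-1}\to X_{s-1})=1-q_s.$$
Since $\lambda^-\le\min(g(u),g(y))$,
$$\|U(u)-U(y)\|=1-\frac{\lambda^+}{\max(g(u),g(y))}\le 1-\frac{\lambda^+}{g(y)}\cdot\frac{\lambda^-}{g(u)}\le\Big(1-\frac{\lambda^+}{g(y)}\Big)+\Big(1-\frac{\lambda^-}{g(u)}\Big).$$
Taking expectations gives (1).

We next show that $q_3\ge1/6$. Given the walk, choose $Y$ according to $U(X_0)$. By (1), the laws of $(X_0,X_1,X_2,Y)$ and $(X_0,X_1,X_2,X_3)$ are at distance at most $2q_3$. Hence $\Pr(X_2\to Y)\ge1-2q_3$. Using (1) again with stationarity, we also have
$$E\,\|U(X_1)-U(Y)\|\le E\,\|U(X_1)-U(X_3)\|+2q_3\le4q_3 .$$
Given $X_0$, $X_1$ and $Y$, the vertex $X_2$ has law $U(X_1)$. So $\Pr(Y\to X_2)\ge1-4q_3$. The events $X_2\to Y$ and $Y\to X_2$ exclude each other, and therefore $6q_3\ge1$.

Finally, (1) shows that the laws of $(X_0,X_s)$ and $(X_0,X_1)$ are at distance at most $2q_s$. Moving the second coordinate two further steps, the same holds for $(X_0,X_{s+2})$ and $(X_0,X_3)$. Thus $q_{s+2}+2q_s\ge q_3\ge1/6$, and the lemma follows. ∎

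2.3 *Progress in one step.* We now apply the walk to a maximal family of ears.

**Lemma 3.** *Let $F$ be the set of cells of a maximal family of disjoint ears. Then $|F|\ge d/(3\cdot10^6k^3)$.*

*Proof.* Put $\gamma=|F|/d$ and $L=96k+1$. Call a set of vertices *clean* if no cell of $F$ joins two of its members. By maximality, Lemma 1 applies to every clean set. Let $p$ be the probability that $\{X_0,\dots,X_L\}$ is not clean.

If this set is clean, Lemma 1 shows that $X_0,\dots,X_L$ are distinct. It also shows that $X_0\to X_s$ for all but at most $k$ of the $48k$ values $s=3,5,\dots,L$. Grouping these values in consecutive pairs and using Lemma 2, we get
$$2k\le q_3+q_5+\dots+q_L\le k+48kp.$$
Hence $p\ge1/48$.

We now bound $p$ from above. Let $f(v)$ be the number of cells of $F$ in the line $v$, and put
$$g_a=g(X_a),\qquad \xi_a=f(X_a)/g_a,\qquad \eta=\frac1{2kL}.$$
Then $E\xi_a\le\sum_v f(v)/d=2\gamma$. Let $\mathcal E$ be the event that none of the $L$ arcs of the walk is in $F$ and that $\xi_0+\dots+\xi_L\le\eta$. By the union bound and Markov's inequality,
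$$\Pr(\mathcal E\text{ fails})\le L\gamma+4kL(L+1)\gamma. \tag{2}$$

Suppose $\mathcal E$ holds, and let $0\le a\le L-2$. For all but at most $f(X_a)+f(X_{a+2})$ in-neighbours $w$ of $X_a$, the set $\{w,X_a,X_{a+1},X_{a+2}\}$ is clean. By Lemma 1, all but at most $k$ of these $w$ satisfy $w\to X_{a+2}$. Therefore
$$(1-\xi_a)g_a\le(1+\xi_{a+2})g_{a+2}+k,$$
and so $g_{a+2}\ge(1-\xi_a-\xi_{a+2})g_a-k$. Iterating, whenever $a\le a'\le L$ and $a'-a$ is even,
$$g_{a'}\ge(1-2\eta)g_a-kL/2. \tag{3}$$

Suppose further that a cell of $F$ joins $X_a$ and $X_b$, where $0\le a<b\le L$. Then $b-a$ is odd and $f(X_a)\ge1$, so $g_a\ge1/\eta=2kL$. As $2\eta\le1/4$, (3) gives $g_{b-1}\ge g_a/2$.

For fixed $a<b$, conditioning on $X_0,\dots,X_{b-1}$ shows that
$$\Pr\big(\text{a cell of }F\text{ joins }X_a\text{ and }X_b,\ \ g_{b-1}\ge g_a/2\big)\le E\,\frac{2f(X_a)}{g_a}\le4\gamma .$$
There are $(L+1)^2/4$ pairs $a<b$ with $b-a$ odd. Together with (2) this yields
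$$\frac1{48}\le p\le\big(L+4kL(L+1)+(L+1)^2\big)\gamma\le6k(98k)^2\gamma.$$
Since $48\cdot6\cdot98^2<3\cdot10^6$, the lemma is proved. ∎

*Proof of Theorem 1.* Put $\kappa=6\cdot10^6k^3$. An ear with $2s$ cells reduces the Hamming distance by at least $2s-2\ge s$. By Lemma 3, the basic step therefore multiplies the distance by at most $1-1/\kappa$.

Repeat the step until the two matrices coincide. A non-zero distance is at least 4, so the number of steps is at most $1+\kappa\log(d/4)\le\kappa\log(d/2)$. Now perform the rounds made in $\mathbf A$, and then undo the rounds made in $\mathbf B$ in reverse order. This takes $\mathbf A$ to $\mathbf B$ in at most $2\kappa\log(d/2)$ rounds.

Every switch reduced the distance by at least 2. In the last step no new difference was created, so each ear of that step was a cycle of $G$ and reduced the distance by at least 4. Hence there are at most $d/2-1$ switches. ∎

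2.4 *Sparse marginals.* When the marginals are small compared with $M$, the logarithm can be avoided by first moving the 1's into empty cells. Let $r$ be the largest row sum and $c$ the largest column sum.

**Theorem 2.** *Suppose $M\ge144rc+12k(r+c)+2$. Then any two members of $\mathfrak C$ are joined by at most four rounds, containing at most $2M$ switches in all. In Problems I and II it is enough that $M\ge170rc$.*

*Proof.* The last statement follows from the first, since we may assume $r,c\ge1$.

Let the matrices be $\mathbf A$ and $\mathbf B$. Label the 1's of $\mathbf A$ by $x=1,\dots,M$, the label $x$ being in the cell $(R(x),K_0(x))$. As the row sums agree, the 1's of $\mathbf B$ can be listed as $(R(x),K_2(x))$. As the column sums agree, $K_2=K_0\circ\sigma$ for some permutation $\sigma$. A cyclic shift is a product of two reflections, so $\sigma=\alpha\circ\beta$, where $\alpha^2$ and $\beta^2$ are the identity. Put $K_1=K_0\circ\alpha$, so that $K_2=K_1\circ\beta$.

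If $M$ is odd, set aside one fixed point $x_0$ of $\alpha$. Let $\Phi_0$ consist of the structural 0's and all the cells $(R(x),K_s(x))$, $s=0,1,2$. For a pairing of some of the labels not set aside, let $\pi x$ be the partner of $x$, and put
$$S(x)=\{(R(\pi x),K_s(x)):s=0,1,2\}.$$
Call the pairing *valid* if these sets are disjoint from one another and from $\Phi_0$.

We claim that a largest valid pairing covers all the labels not set aside. Let $\Phi$ be the union of $\Phi_0$ and its sets $S(x)$. Each row contains at most $6r+k$ cells of $\Phi$, and each column at most $6c+k$. Say that $u$ *clashes* with $x$ if $(R(u),K_s(x))$ or $(R(x),K_s(u))$ is in $\Phi$ for some $s$. This is always so if $R(u)=R(x)$. The number of labels clashing with a given one is at most
$$b=3r(6c+k)+3c(6r+k),$$
and our hypothesis says that $M\ge4b+2$.

Suppose $w>0$ labels are unpaired, not counting $x_0$. Then $w$ is even; let $x,y$ be two of them. All $w$ clash with $x$, since otherwise we could add a pair. So at most $2b-w$ paired labels clash with $x$ or $y$. The number of pairs is at least $(M-1-w)/2>2b-w$. Hence there is a pair $\{u,v\}$ neither member of which clashes with $x$ or $y$. Replace it by $\{x,u\}$ and $\{y,v\}$.

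The new sets $S(x),S(y),S(u),S(v)$ avoid $\Phi$ and lie in the rows $R(u),R(v),R(x),R(y)$ respectively. Since the old pair $\{u,v\}$ was valid, $R(u)\ne R(v)$ and $K_s(u)\ne K_{s'}(v)$ for all $s,s'$. Thus the four rows are distinct, except that $R(x)$ may equal $R(y)$, and in that case $S(u)$ and $S(v)$ lie in different columns. We have a larger valid pairing, a contradiction. This proves the claim.

If $M$ is odd, put $\pi x_0=x_0$. As $K_1(x_0)=K_0(x_0)$, the set $S(x_0)$ consists of free cells of $\Phi_0$. So all $M$ sets $S(x)$ are disjoint and consist of free cells. For $s=0,1,2$, the matrix $\mathbf A_s$ with 1's in the cells $(R(\pi x),K_s(x))$ therefore belongs to $\mathfrak C$. We check that consecutive terms of
$$\mathbf A,\ \mathbf A_0,\ \mathbf A_1,\ \mathbf A_2,\ \mathbf B$$
differ by a round.

In passing from $\mathbf A$ to $\mathbf A_0$, the two labels of each pair exchange rows. They move to distinct cells outside $\Phi_0$, which are free 0's of $\mathbf A$. These are switches along disjoint rectangles. The same argument applies to $\mathbf B$ and $\mathbf A_2$.

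In passing from $\mathbf A_0$ to $\mathbf A_1$, the labels $x$ and $\alpha x$ exchange columns. If their columns are equal, nothing changes. Otherwise this is a switch along a rectangle contained in $S(x)\cup S(\alpha x)$, and these rectangles are disjoint. The same argument, with $\beta$, applies to $\mathbf A_1$ and $\mathbf A_2$.

Each of the four rounds has at most $M/2$ switches. ∎

**Corollary.** *In Problems I and II, let $\Delta=\max(r,c)$. Any two members of $\mathfrak C$ are joined by at most $2t$ switches arranged in at most $C'\log(\Delta+1)$ rounds, where $C'$ is an absolute constant.*

*Proof.* We may assume $\Delta\ge1$. If $M<170\Delta^2$, apply Theorem 1 with $t\le M$. Otherwise apply Theorem 2. In that case $mn\ge M^2/(rc)\ge170M$ and there are at most $\sqrt{mn}$ structural 0's, so $t=M$. ∎

2.5 *Constant marginals.* Theorem 2 does not apply to dense matrices. For constant row and column sums, however, the density does not matter.

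**Theorem 3.** *In Problems I and II, suppose all row sums equal $r$ and all column sums equal $c$. Then any two members of $\mathfrak C$ are joined by at most $C''$ rounds, where $C''$ is an absolute constant.*

*Proof.* Let $\rho=r/n=c/m$. Complementing all free cells commutes with switching, so we may assume $0<\rho\le1/2$. Since $M=rc/\rho$, Theorem 2 applies if $\rho\le1/170$. So let $\rho>1/170$. By transposing we may also assume $m\le n$. The *length* of a row is $n$ and that of a column is $m$.

We first reduce to the case where $G$ has small degrees. Giving each arc of $G$ the value $1/2$ defines a circulation. By the integrality theorem for circulations, there is a (0, 1)-valued circulation whose flow through each $v$ is $\lfloor g(v)/2\rfloor$ or $\lceil g(v)/2\rceil$. Thus $G$ splits into two balanced digraphs with degrees at most $\lceil g(v)/2\rceil$.

Put $\varepsilon=2^{-48}$. After 48 such halvings we have $1/\varepsilon$ parts, which can be reversed one after another without leaving $\mathfrak C$. It is therefore enough to treat the case where $g(v)\le\lceil\varepsilon\ell\rceil$ for each line $v$ of length $\ell$. Decompose $G$ into directed cycles.

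If $\varepsilon m\le1$, no two of these cycles share a column. Applying Theorem 1 simultaneously in the disjoint submatrices which they span, we need at most $m\le1/\varepsilon$ rounds. So assume $\varepsilon m>1$. Then $g(v)\le2\varepsilon\ell$.

We next find many short paths between any two rows. The average Hamming distance from a row $i$ of $\mathbf A$ to the $m$ rows is $2\rho(1-\rho)n>n/170$. So at least $m/340$ rows are at distance at least $n/340$ from $i$. If two rows are at distance at least $n/680$, then, their sums being equal, $T(\mathbf A)$ has at least $n/1360-1\ge n/2000$ paths of length 2 from either one to the other.

A *link* from row $i$ to row $i'$ is a directed path of $T(\mathbf A)$ built as follows. Choose a row $h$ at distance at least $n/340$ from $i$. If $h$ is at distance at least $n/680$ from $i'$, use the sequence of rows $i,h,i'$. Otherwise choose $h'$ at distance at least $n/340$ from $h$, and hence at least $n/680$ from $i'$, and use $i,h,h',i'$. Then choose a column joining each row of the sequence to the next. A link has at most five inner vertices. At each choice, at least a fraction $1/2000$ of the rows, or of the columns, is available.

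Now consider one cycle of the decomposition, with rows $i_1,\dots,i_l$ in this order. For $1\le s\le l/2$ we add a link $P_s$ between $i_s$ and $i_{l+1-s}$, starting at $i_s$ if $s$ is odd and ending there if $s$ is even. Drawn as non-crossing chords, the links divide the cycle into *faces* $Q_0,\dots,Q_{\lfloor l/2\rfloor}$, with $P_s$ lying between $Q_{s-1}$ and $Q_s$. Each face has at most 16 arcs.

The faces of even index are directed. When they have been reversed, all the links are reversed and the faces of odd index become directed. Reversing these restores the links and completes the reversal of the cycle.

We choose the inner vertices of all the links, for all the cycles, one at a time. On choosing a vertex $w$, we *reserve* the cells joining it to the vertices already fixed in the two faces of its link. There are at most 32 such vertices. We require that:

(i) $w$ is different from these vertices;

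(ii) none of these cells is a structural 0, an arc of $G$, or already reserved;

(iii) $w$ has so far been chosen fewer than $\sqrt\varepsilon\,\ell$ times, where $\ell$ is its length.

These requirements can always be met. There are at most $2\varepsilon mn$ links, so (iii) excludes a fraction at most $10\sqrt\varepsilon$ of the rows or of the columns. A line occurs at most $2\varepsilon\ell+\sqrt\varepsilon\,\ell+1\le4\sqrt\varepsilon\,\ell$ times on the cycles or as an inner vertex, and each occurrence accounts for at most 32 reserved cells in it. So at most $133\sqrt\varepsilon\,\ell$ of its cells are forbidden by (ii). The total fraction excluded is at most
$$(32+32\cdot133+10)\sqrt\varepsilon<1/2000.$$

By (i), each face is a cycle. In each face select an inner vertex of one of its links, and call it the *apex*. Assign to the face its own cells and those joining the apex to its other vertices. All these cells are free. Each is either an arc of $G$, lying in just one face, or a cell reserved while a link of this face was being built. By (ii), faces of the same parity receive disjoint sets of cells.

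Finally, a directed face with $2s$ arcs can be reversed by $s-1$ switches within its assigned cells, leaving every other entry as it was. This follows by induction on $s$. For $s>2$, a chord from the apex cuts the face into two shorter cycles through the apex, one of which is directed. Reversing that one makes the other directed, and reversing the other restores the chord.

Thus all even faces are reversed in seven rounds, and all odd faces in seven more. This proves the theorem. ∎

## 3. SOME PRACTICAL CONSIDERATIONS

The random walk is used only in the analysis. The procedure behind Theorem 1 is deterministic, and any maximal family of ears will do.

**Algorithm.**

Given: $\mathbf A,\mathbf B\in\mathfrak C$.

1. If $\mathbf A=\mathbf B$, go to 5. Otherwise form $G$.
2. Go through the ears in any order, selecting each one which has no cell in common with those already selected.
3. Switch in $\mathbf A$ the selected ears which are alternating in $\mathbf A$, and switch the others in $\mathbf B$. Record the two rounds.
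4. Go to 1.
5. Output the rounds made in $\mathbf A$, followed by those made in $\mathbf B$ in reverse order.

In Problems I and II an ear has four or six cells, so the algorithm runs in polynomial time.

The constants in our proofs are very large, and we have not tried to reduce them. The proof of Theorem 1 gives $C=1.2\cdot10^7$. For small matrices the algorithm still needs at most $t-1$ rounds, since empty rounds can be omitted.

## 4. EXAMPLES

We give two examples. The first shows that the logarithms above are necessary, and the second that the structural 0's must be restricted.

*Example* 1. For $p\ge2$, let $\mathbf A$ be the $p\times p$ matrix with $a_{ij}=1$ exactly when $j=i$ or $j\le i-2$, and with no structural 0's. Arrange the vertices of $T(\mathbf A)$ in the order row 1, column 1, row 2, column 2, and so on. There is an arc from each vertex to the next, and all other arcs point backward. The arc from column $p$ to row 1 completes a directed cycle through all the vertices. Let $\mathbf B$ be obtained by reversing this cycle. For $p=4$,

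$$\mathbf A=\begin{bmatrix}1&0&0&0\\0&1&0&0\\1&0&1&0\\1&1&0&1\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}0&0&0&1\\1&0&0&0\\1&1&0&0\\1&1&1&0\end{bmatrix}.$$

The directed distance from row 1 to column $p$ is $2p-1$ in $T(\mathbf A)$ and 1 in $T(\mathbf B)$. Any arc created by a round can be replaced by a directed path of length 3 which existed before that round. So a round divides a directed distance by at most 3. At least $\log_3(2p-1)$ rounds are therefore needed, however many switches are used.

Here $\Delta=p-1$, $t\le p^2$ and $M=(p^2-p+2)/2>\Delta^2/2$. The number of rounds is thus at least $\log_3(2\Delta+1)$ and at least $\frac12\log_3t$.

For Problem II, put these matrices in the upper right block of a $2p\times2p$ matrix whose other entries are 0. A line with sum zero lies on no alternating cycle, so all switches are rectangles inside the block and the same bounds hold.

Hence, for both problems, the orders $\log t$ in Theorem 1 and $\log(\Delta+1)$ in the Corollary are best possible. Also, the constant 170 in Theorem 2 cannot be replaced by $1/2$, even if four is replaced by any other fixed number of rounds.

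*Example* 2. Let $p=k+2$. Let $T(\mathbf A)$ consist of a directed cycle $v_1v_2\dots v_{2p}$ and the arcs from $v_4,v_6,\dots,v_{2p-2}$ to $v_1$. All other cells are structural 0's, so there are at most $k$ in each line. Let $\mathbf B$ be obtained by reversing the cycle.

Every compact cycle is one of the rectangles $v_1v_{2a}v_{2a+1}v_{2a+2}$. Since $v_1$ always has exactly one out-neighbour, a round contains at most one switch, and this changes the index of that out-neighbour by 2. The index must go from 2 to $2p$, so at least $k+1$ rounds are needed. As $d=2k+4$, the factor $k^3$ in Theorem 1 cannot be replaced by a constant.

## 5. COMPARISON WITH OTHER RESULTS

For $k=1$, Theorem 1 contains Theorems 1 and 2 of Rao *et al.* (1996). It uses the same moves and keeps their bound on the number of switches, while reducing the number of successive stages from $t$ to $O(\log t)$. The use of cycles whose chords are structural 0's is not new; see Aoki and Takemura (2005) for contingency tables and Erdős *et al.* (2015) for graphs with forbidden edges.

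Walkup (1965) expressed the least number of switches in Problem I through a largest decomposition of $G$ into cycles. Erdős, Király and Miklós (2013) did the same for Problem II, with a hexagon counted as two switches. Their sequences treat the cycles in turn, and different cycles may need the same chords. Our sequences need not be shortest.

Brualdi (1980) conjectured that $mn/4$ switches always suffice in Problem I, and we make no claim about this. The best published general bound known to us is $5mn/12$, due to Shen and Yuster (2002). It can be attained within $O(\log t)$ rounds, in both problems. They proved that a balanced bipartite digraph with parts of sizes $m,n$ and more than $2mn/3$ arcs has a directed cycle of length at most 4. So one preliminary round, reversing a maximal family of disjoint 4-cycles of $G$, leaves a distance $d'\le2mn/3$. Theorem 1 then gives at most $(d-d')/4+d'/2\le5mn/12$ switches in all.

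Fu, Qin and Wang (2026) proved that the switch chain for Problem I mixes in polynomial time for all marginals. Our theorems concern reachability and give no upper bound on a mixing time.

The closest analogue of Theorem 1 that we know is due to Bose *et al.* (2007). They transform one plane triangulation on $n$ vertices into another by $O(\log n)$ simultaneous flips. Writing a permutation as a product of two involutions is a classical device in routing; see Alon, Chung and Graham (1994). It is used directly in Theorem 2 and underlies the arrangement of the links in Theorem 3. The exchange of pairs in the proof of Theorem 2 follows the method of Sauer and Spencer (1978).

## 6. CONCLUSIONS

With no structural 0's, or with a structurally zero diagonal, any two distinct (0, 1)-matrices with the same marginals are joined by fewer than $t$ switches in $O(\log t)$ rounds. This order is optimal in the worst case. If more switches are allowed, four rounds suffice when $M\ge170rc$, and a bounded number suffices when the row sums are equal and the column sums are equal.

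We do not know the right dependence on $k$ in Theorem 1. We also do not know whether, in Problems I and II, the number of rounds is always $O(\log(q+1))$, where $q$ is the number of distinct row sums. Example 1 shows that no smaller order is possible.
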